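# Connected Hoffman sets and their representation by downward sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a closed subset of $\mathbb{R}^n$ a Hoffman set if all collections of its translates with non-empty intersection are linearly regular with a common constant. Convex polyhedra and closed downward sets are Hoffman sets. We prove that, conversely, every connected Hoffman set is the closure of its relative interior and is an intersection of finitely many sets, each downward in some basis. Its normals, taken in its affine hull, lie in the duals of finitely many cones, any subfamily of which either has a common interior point or covers the space. This condition on the normals is also sufficient for closed convex sets, and for compact sets that are star-shaped with respect to a ball. We obtain an error bound, with the exact constant, for sets that are downward with respect to several cones. Connected centrally symmetric Hoffman sets turn out to be convex polyhedra. We also determine the connected sets with non-empty interior whose constant in the max-norm equals 1.

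**Key words:** Downward set; Error bound; Hoffman constant; Linear regularity; Separation by cones

## 1. Introduction

Error bounds estimate the distance to the solution set of a system of constraints by the violations of the individual constraints. A collection $(A_t)_{t\in T}$ of closed subsets of $\mathbb{R}^n$ is linearly regular with constant $C$ if

$$\operatorname{dist}\Big(x,\bigcap_{t\in T}A_t\Big)\leqslant C\sup_{t\in T}\operatorname{dist}(x,A_t)\qquad(x\in\mathbb{R}^n);\tag{1.1}$$

see [3]. In general $C$ deteriorates when the sets are moved. Two situations are known in which it does not. By Hoffman's theorem [9], one constant serves for all consistent collections of half-spaces whose normals come from a fixed finite set. Martínez-Legaz, Rubinov and Singer [12, Theorem 4], extending a result of [16], proved that (1.1) holds in the max-norm with $C=1$ for every collection of closed *downward* sets, that is, sets $A$ such that $(a\in A,\ x\leqslant a)\Rightarrow x\in A$. These sets need be neither convex nor smooth, and in [12] their behaviour is contrasted with that of polyhedra.

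In this paper we ask whether a uniform error bound can have any source other than monotonicity. Let us call a closed set a *Hoffman set* if (1.1) holds, with one constant, for all collections of its translates that have a common point. Polyhedra and closed downward sets are Hoffman sets, and a polyhedron is itself a finite intersection of sets that are downward in suitable bases. We shall prove that *every connected Hoffman set is a finite intersection of sets, each downward in some basis*. No convexity, boundedness, regularity or interiority is assumed. Connectedness cannot be omitted, as the Hoffman set $\mathbb{Z}^n$ shows.

The orders that occur must also fit together. We shall call a finite family of convex cones with non-empty interior a *Gordan system* if each of its subfamilies either has a common interior point or covers the space. We shall show that this is exactly the condition under which the corresponding downward sets satisfy a uniform error bound, and we shall compute the best constant. This contains both Hoffman's theorem and the theorem of [12].

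We shall prove that the normals of a connected Hoffman set, taken in its affine hull, lie in the dual cones of a Gordan system. For closed convex sets, and for compact sets that are star-shaped with respect to a ball, this condition characterizes Hoffman sets. We have not been able to decide whether it is sufficient for every set that is the closure of its connected interior. Some Hoffman sets are strictly convex, but the connected centrally symmetric ones are convex polyhedra.

Let us indicate the closest earlier work. Exact Hoffman constants are known for finite linear systems (see [14] and the references there) and for semi-infinite ones [4]; convex extensions are studied in [18]. Local regularity of a given finite collection of non-convex sets has dual descriptions in terms of normals [11], and our Theorem 3(b) is in that spirit. Downward sets for more general orders are studied in [13]. The nearest converse theorem known to us is that of Walkup and Wets [17], who characterized polyhedra among convex sets by the Lipschitz continuity of their parallel sections. For non-convex sets, Descombes [5] obtained a representation by finitely many Lipschitz inequalities under a different hypothesis, namely injectivity in the max-norm.

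The paper is organized as follows. Section 2 contains preliminaries, and Section 3 the error bound for Gordan systems. The interior and the normals of a connected Hoffman set are studied in Sections 4 and 5. In Section 6 we prove a separation theorem and deduce the main result. Convex, star-shaped and symmetric sets are treated in Section 7, and the constant 1 in Section 8.

## 2. Preliminaries

We denote by $\langle\cdot,\cdot\rangle$ the usual scalar product and by $|\cdot|$ the Euclidean norm. Unless stated otherwise, distances are measured in an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and closed unit ball $B$. We write $B(x,r)=x+rB$ and $d_A(x)=\operatorname{dist}(x,A)$.

A *solid cone* is a closed convex cone $K\neq\mathbb{R}^n$ with non-empty interior. Its dual is $K^*=\{p:\langle p,v\rangle\geqslant0\ (v\in K)\}$. A set $A$ is *$K$-downward* if $A-K\subseteq A$. If $K$ is generated by a basis, we say that $A$ is *downward in this basis*. Every solid cone contains a cone generated by a basis.

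DEFINITION 1. Let $A$ be a non-empty closed set. We denote by $H(A)$ the least $C\in[0,+\infty]$ such that (1.1) holds for every collection of translates of $A$ with non-empty intersection. If $H(A)<+\infty$, then $A$ is called a *Hoffman set*.

The finiteness of $H(A)$ does not depend on the norm. For $S\neq\emptyset$ put
$$A\ominus S=\{x:x+S\subseteq A\}=\bigcap_{s\in S}(A-s).$$
We say that $S$ *fits* in $A$ if $A\ominus S\neq\emptyset$. Since $d_{A-s}(x)=d_A(x+s)$, the inequality $H(A)\leqslant C<+\infty$ is equivalent to the following property:

$$\big(S\text{ fits in }A,\ \ x+S\subseteq A+\varepsilon B\big)\ \Rightarrow\ (A\ominus S)\cap B(x,C\varepsilon)\neq\emptyset.\tag{2.1}$$

LEMMA 1. (a) *It is enough to verify* (2.1) *for finite sets $S$.*

(b) *Let $A$ be a Hoffman set. If all finite subsets of a bounded set $S$ fit in $A$, then $\operatorname{cl}S$ fits in $A$.*

(c) *If $H(A)\leqslant C$ and $S\subseteq\eta B$ fits in $A$, then $A\subseteq(A\ominus S)+C\eta B$.*

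*Proof.* For (a) and (b), use the finite intersection property of the compact sets $(A\ominus S')\cap B(x,C\varepsilon)$, where $S'\subseteq S$ is finite. For (c), apply (2.1) with $x\in A$. □

DEFINITION 2. Let $\mathcal K=(K_j)_{j\in J}$ be a finite family of solid cones. Put

$$\gamma(\mathcal K)=\max_{J'}\ \inf\{\|u\|:\ u+B\subseteq K_j\ \ (j\in J')\},\tag{2.2}$$

where $J'$ runs over the non-empty subsets of $J$ with $\bigcup_{j\in J'}K_j\neq\mathbb{R}^n$. We call $\mathcal K$ a *Gordan system* if $\gamma(\mathcal K)<+\infty$, that is, if each subfamily either covers $\mathbb{R}^n$ or has a common interior point.

A single solid cone forms a Gordan system. So does any finite family of closed half-spaces through the origin, by Gordan's theorem of the alternative [7]. Systems of $n+1$ cones subject to a related condition appear in the theory of sign-solvability [10].

A set $Q\subseteq\mathbb{R}^n$ will be called *one-sided* if there exists $v$ with $\langle p,v\rangle>0$ for all $p\in Q$. For compact $Q$ this means that $0\notin\operatorname{conv}Q$.

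DEFINITION 3. Let $N$ be a non-empty compact subset of the Euclidean unit sphere. We denote by $h(N)$ the least $C\in[0,+\infty]$ such that for each finite one-sided set $Q\subseteq N$ there exists $u$ with

$$\|u\|\leqslant C,\qquad\langle p,u\rangle\geqslant\|p\|_*\quad(p\in Q).\tag{2.3}$$

If $h(N)<+\infty$, then by compactness the same holds for infinite one-sided sets $Q\subseteq N$. The number $h(N)$ is a form of the known expression for the Hoffman constant of a linear system [4, 14].

PROPOSITION 1. *We have $h(N)<+\infty$ if and only if $N\subseteq\bigcup_jK_j^*$ for some Gordan system $\mathcal K$. In this case $\mathcal K$ can be chosen with $\gamma(\mathcal K)\leqslant h(N)$.*

*Proof.* Let $C=h(N)<+\infty$. Write $N$ as a finite union of non-empty sets $N_j$ so small that $C\|p-q\|_*<\|p\|_*$ for $p,q\in N_j$. Put $K_j=\{v:\langle p,v\rangle\geqslant0\ (p\in N_j)\}$.

Suppose that $v\notin K_j$ for all $j\in J'$, and choose $p_j\in N_j$ with $\langle p_j,v\rangle<0$. The set $\{p_j:j\in J'\}$ is one-sided, so it has a vector $u$ as in (2.3). Then $\langle q,u\rangle>0$ for all $q\in\bigcup_{j\in J'}N_j$, so this union is one-sided too. Applying (2.3) to it, we obtain $u'$ with $\|u'\|\leqslant C$ and $u'+B\subseteq K_j$ $(j\in J')$. Hence the cones $K_j$ are solid and $\gamma(\mathcal K)\leqslant C$.

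Conversely, let $N\subseteq\bigcup_jK_j^*$, and let $\langle p,v\rangle>0$ for all $p\in Q\subseteq N$. No cone $K_j$ whose dual meets $Q$ contains $-v$. Hence all these cones contain a ball $u+B$ with $\|u\|\leqslant\gamma(\mathcal K)$, and (2.3) follows. □

## 3. An error bound for sets that are downward in several orders

THEOREM 1. *Let $\mathcal K=(K_j)_{j\in J}$ be a finite family of solid cones. Consider all collections $(A_t)_{t\in T}$ of closed sets with non-empty intersection in which each $A_t$ is $K_{j(t)}$-downward for some $j(t)\in J$. The least constant $C\in[0,+\infty]$ for which all of them satisfy* (1.1) *is $\gamma(\mathcal K)$.*

*Proof.* Let $\gamma=\gamma(\mathcal K)<+\infty$, $z\in\bigcap_tA_t$ and $f=\sup_td_{A_t}$. Suppose that $f(x)>0$. If $x\notin A_t$, then $z-x\notin K_{j(t)}$. Hence there exists $u$ with $\|u\|\leqslant\gamma$ and $u+B\subseteq K_{j(t)}$ for all such $t$. Put
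$$\lambda=\frac{f(x)}{1+\gamma},\qquad x'=x-\lambda u.$$

If $x\in A_t$, then $d_{A_t}(x')\leqslant\lambda\gamma=f(x)-\lambda$. If $x\notin A_t$, write $x=a+rb$ with $a\in A_t$, $b\in B$ and $r=d_{A_t}(x)$, and let $\mu=\min(\lambda,r)$. Then
$$x'=a-\lambda\big(u-\tfrac{\mu}{\lambda}b\big)+(r-\mu)b\in A_t+(r-\mu)B,$$
so again $d_{A_t}(x')\leqslant f(x)-\lambda$. Consequently,
$$f(x')\leqslant\frac{\gamma}{1+\gamma}f(x),\qquad\|x'-x\|\leqslant\gamma\,(f(x)-f(x')).$$
Iterating this step, we converge to a point of $\bigcap_tA_t$ at distance at most $\gamma f(x)$ from $x$.

Conversely, let $C<+\infty$ serve for all collections, and let $v\notin K_j$ $(j\in J')$. For $\lambda>0$ the set $A_j=(-K_j)\cup(\lambda v+B-K_j)$ is closed and $K_j$-downward. The sets $A_j+b$ $(j\in J',\ b\in B)$ contain $\lambda v$ and lie within distance 1 of the origin. Hence there exists $y$ with $\|y\|\leqslant C$ and $y+B\subseteq A_j$ $(j\in J')$. For large $\lambda$ the sets $\lambda v+B-K_j$ miss $(C+1)B$, so $-y+B\subseteq K_j$ $(j\in J')$. Thus $\gamma(\mathcal K)\leqslant C$. □

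For the single cone $\mathbb{R}^n_+$ and the max-norm we can take $u=(1,\dots,1)$, and we recover the constant 1 of [12]. For half-spaces we recover Hoffman's theorem.

COROLLARY 1. *Let $\mathcal K$ be a Gordan system and let $A=\bigcap_jA_j\neq\emptyset$, where $A_j$ is closed and $K_j$-downward. Then $H(A)\leqslant\gamma(\mathcal K)$.*

*Proof.* Apply Theorem 1 to the translates of the sets $A_j$, and use $d_{A_j}\leqslant d_A$. □

REMARK 1. Let $p_1,p_2,p_3$ be unit vectors in the Euclidean plane at mutual angles $2\pi/3$, and let $\pi/3<\theta\leqslant\pi/2$. Let $K_j$ consist of the vectors that make an angle at most $\theta$ with $p_j$. These three cones form a Gordan system with $\gamma=1/\sin(\theta-\pi/3)$. Hence, if the three lines bounding an equilateral triangle are replaced by graphs of arbitrary functions with Lipschitz constant less than $1/\sqrt3$, the resulting region, if non-empty, is a Hoffman set.

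## 4. The interior of a connected Hoffman set

In this section the norm is Euclidean. A continuum is a compact connected set. We shall use the following result.

PROPOSITION 2. ([2], Theorem 4). *Let $\Gamma_1,\dots,\Gamma_n$ be continua in $\mathbb{R}^n$ such that $0,e_i\in\Gamma_i$, where $e_1,\dots,e_n$ are linearly independent. Then $\Gamma_1+\dots+\Gamma_n$ has non-empty interior.*

The set $G=A\ominus A=\{g:A+g\subseteq A\}$ is a closed additive semigroup containing 0.

LEMMA 2. *Let $A$ be a connected Hoffman set, $C=\max(H(A),1)$ and $G\cap3\rho B=\{0\}$, where $\rho>0$. If $x,y\in A\ominus S$ and $r:=C^2|x-y|<\rho$, then $x$ and $y$ lie in a continuum contained in $(A\ominus S)\cap B(y,r)$.*

*Proof.* Let $S_0=(A-x)\cap(A-y)$ and $E=A\ominus S_0$. Since $S\subseteq S_0$, we have $x,y\in E\subseteq A\ominus S$. By (1.1) for the two translates $A-x$ and $A-y$,
$$A-y\subseteq S_0+C|x-y|B.$$
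Hence each $w\in E$ satisfies $w-y+A\subseteq A+C|x-y|B$. By (2.1), applied to the set $A$ itself, there exists $g\in G$ with $|w-y-g|\leqslant r$. Thus either $|w-y|\leqslant r$ or $|w-y|>2\rho$. The compact set $E_0=E\cap B(y,r)$ is therefore at distance at least $\rho$ from the rest of $E$.

Fix $0<\varepsilon<\rho/C$ and put
$$S_{k+1}=(A-y)\cap(S_k+\varepsilon B)\qquad(k\geqslant0).$$
These sets increase, and all of them fit in $A$. Their union is open and closed in the connected set $A-y$, so it equals $A-y$. Starting from $w_0=x$, we obtain from (2.1) points $w_k\in A\ominus S_k\subseteq E$ with $|w_{k+1}-w_k|\leqslant C\varepsilon<\rho$. All of them lie in $E_0$. A cluster point $w$ of this sequence satisfies $w+A-y\subseteq A$ and $|w-y|<\rho$, so $w=y$.

Thus $x$ and $y$ are joined in the compact set $E_0$ by chains with arbitrarily small steps. Hence they lie in the same component of $E_0$. □

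THEOREM 2. *A connected Hoffman set has non-empty interior relative to its affine hull.*

*Proof.* By (2.1), a Hoffman set is also a Hoffman set in its affine hull. So we may assume that the affine hull of $A$ is $\mathbb{R}^n$. We use induction on $n$, the case $n=0$ being trivial. Let $C=\max(H(A),1)$.

*Case 1°: 0 is not isolated in $G$.* Take $g_k\in G\setminus\{0\}$ with $g_k\to0$ and $g_k/|g_k|\to g$. Passing to the limit in integer multiples of $g_k$, we obtain $\mathbb{R}_+g\subseteq G$. Hence every finite subset of $A+\mathbb{R}g$ fits in $A$. By Lemma 1(b), so does every bounded subset of
$$Z=\operatorname{cl}(A+\mathbb{R}g)=A'+\mathbb{R}g,$$
where $A'$ is the closure of the orthogonal projection of $A$ onto $g^\perp$.

We claim that $A'$ is a Hoffman set in $g^\perp$. Let a finite set $S\subseteq g^\perp$ fit in $A'$, and hence in $A$. Let $x\in g^\perp$ and $x+S\subseteq A'+\varepsilon B$. For $\varepsilon'>\varepsilon$ and large $t$ we have $x+tg+S\subseteq A+\varepsilon'B$. So $A\ominus S$ contains a point within $C\varepsilon'$ of $x+tg$. Its projection belongs to $A'\ominus S$ and lies within $C\varepsilon'$ of $x$. Letting $\varepsilon'\to\varepsilon$ and using Lemma 1(a), we obtain the claim.

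The set $A'$ is connected and its affine hull is $g^\perp$. By induction it has interior points in $g^\perp$. Hence $Z$ contains a ball, and this ball fits in $A$.

*Case 2°: $G\cap3\rho B=\{0\}$ for some $\rho>0$.* A non-zero linear function cannot be locally constant on $A$. Hence there exist $a_i,b_i\in A$ $(i=1,\dots,n)$ such that the vectors $a_i-b_i$ form a basis and $C^2|a_i-b_i|<\rho$. Choose $\eta>0$ so that both properties persist when each of these points is moved by at most $C\eta$.

Let $S\subseteq\eta B$ fit in $A$, and let $\ell\neq0$ be a linear function. We claim that $A\ominus S$ contains arbitrarily small continua on which $\ell$ is not constant. By Lemma 1(c) and the choice of $\eta$, there are $a,b\in A\ominus S$ with $\ell(a)\neq\ell(b)$ and $C^2|a-b|<\rho$. By Lemma 2 they lie in a connected subset of $A\ominus S$. This subset contains arbitrarily close points $x,y$ with $\ell(x)\neq\ell(y)$. A second application of Lemma 2 proves the claim.

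We now construct continua $\Gamma_k\subseteq(\eta/n)B$ with $0,e_k\in\Gamma_k$, such that $e_1,\dots,e_k$ are linearly independent and $\Gamma_1+\dots+\Gamma_k$ fits in $A$. Apply the claim to $S=\Gamma_1+\dots+\Gamma_{k-1}$ (to $S=\{0\}$ if $k=1$) and to a function $\ell\neq0$ that vanishes at $e_1,\dots,e_{k-1}$. We obtain a continuum $\Gamma\subseteq A\ominus S$ of diameter at most $\eta/n$ and points $x,y\in\Gamma$ with $\ell(x)\neq\ell(y)$. Put $\Gamma_k=\Gamma-x$ and $e_k=y-x$.

Thus $\Gamma_1+\dots+\Gamma_n$ fits in $A$, and it has interior points by Proposition 2. □

## 5. The normals of a Hoffman set

Let $U\neq\mathbb{R}^n$ be open, and let $\delta_U(z)$ be the *Euclidean* distance from $z$ to $\mathbb{R}^n\setminus U$. For $z\in U$ put
$$N_U(z)=\{p:\ |p|=1,\ \ z+\delta_U(z)p\notin U\}.$$

DEFINITION 4. Let $A\neq\mathbb{R}^n$ be a closed set with interior $\Omega\neq\emptyset$. The *set of normals* $N(A)$ is the closure of $\bigcup_{z\in\Omega}N_\Omega(z)$.

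Thus we use only the normals at points where a Euclidean ball touches the boundary from inside, and their limits. For a polyhedron these are the normals of the facets.

LEMMA 3. *Let $H(A)\leqslant C<+\infty$, $a\in A$ and $0<R\leqslant+\infty$. Suppose that $(A\cap B(a,R))+rB$ fits in $A$ for all small $r>0$. Then there exists $u$ with $\|u\|\leqslant C$ such that*

$$y+t(u+B)\subseteq A\qquad\Big(y\in A\cap B(a,R/2),\ \ 0\leqslant t\leqslant\frac{R}{2C+2}\Big).\tag{5.1}$$

*Proof.* By (2.1) there are vectors $u_r$ with $\|u_r\|\leqslant C$ and $(A\cap B(a,R))+r(u_r+B)\subseteq A$. By induction on $k$, we have $y+kr(u_r+B)\subseteq A$ as long as $kr(C+1)\leqslant R/2$. Take $k=\lfloor t/r\rfloor$ and let $r\to0$ along a sequence for which $u_r$ converges. □

At a boundary point $a$, property (5.1) says that $A$ is epi-Lipschitzian in the sense of [15].

THEOREM 3. *Let $A\neq\mathbb{R}^n$ be a connected Hoffman set with interior $\Omega\neq\emptyset$. Then:*

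(a) *$\Omega$ is connected and $A=\operatorname{cl}\Omega$;*

(b) *$h(N(A))\leqslant H(A)$.*

*Proof.* Let $C=H(A)$.

(a) Choose $R$ so that $A$ contains a ball of radius $2R$. Then Lemma 3 applies at every $a\in A$. Let $t_0=R/(2C+2)$, $y\in A$ and $\|y-a\|<t_0$. The points $y+tu$ $(0<t\leqslant t_0)$ lie in $\Omega$, and the last of them lies in the convex set $a+t_0(u+\operatorname{int}B)\subseteq\Omega$. Hence $a\in\operatorname{cl}\Omega$, and all points of $\Omega$ near $a$ lie in one component of $\Omega$. So the closures of the components are disjoint, relatively open in $A$, and cover $A$. Since $A$ is connected, there is only one component.

(b) For finite sets of vectors, being one-sided is an open condition and the solvability of (2.3) is a closed one. So it is enough to consider vectors $p_i\in N_\Omega(z_i)$ $(i=1,\dots,k)$ with $\langle p_i,v\rangle>0$ for some $v$.

Put $a_i=z_i+\delta_\Omega(z_i)p_i\notin\Omega$. For small $t>0$ all the points $a_i-tv$ lie in $\Omega$. Hence some neighbourhood $V$ of $\{a_1,\dots,a_k\}$ fits in $A$. Let $D_i$ be the closed Euclidean ball with centre $a_i-\rho p_i$ and radius $\rho$. Fix $\rho$ so small that $D_i\subseteq A\cap\operatorname{int}V$ for all $i$.

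For small $r>0$ the set $\bigcup_iD_i+rB$ fits in $A$ and is contained in $A+rB$. By (2.1) there exists $u_r$ with $\|u_r\|\leqslant C$ such that $D_i+r(b-u_r)\subseteq A$ for all $i$ and all $b\in B$. The point $a_i$ is not interior to any of these balls, so $|\rho p_i+r(u_r-b)|\geqslant\rho$. This means that
$$2\rho\langle p_i,u_r-b\rangle+r|u_r-b|^2\geqslant0.$$
A cluster point $u$ of $u_r$ as $r\to0$ satisfies $\|u\|\leqslant C$ and $\langle p_i,u\rangle\geqslant\langle p_i,b\rangle$ for all $b\in B$. This is (2.3). □

## 6. Separation by cones and representation by downward sets

In this section the norm is Euclidean. We fix a non-empty compact set $N$ of unit vectors and a number $0<\kappa\leqslant1$ with $h(N)\leqslant1/\kappa$. Thus

$$\text{each one-sided }Q\subseteq N\text{ admits a unit vector }u\text{ with }\langle p,u\rangle\geqslant\kappa\ \ (p\in Q).\tag{6.1}$$

An open set $U\neq\mathbb{R}^n$ will be called *admissible* if $N_U(z)\subseteq N$ for all $z\in U$. Translates, positive multiples and finite intersections of admissible sets are admissible.

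Write $\delta=\delta_U$. We shall use Asplund's convex function [1]
$$\psi(z)=\tfrac12\big(|z|^2-\delta(z)^2\big)=\sup_{a\notin U}\big(\langle a,z\rangle-\tfrac12|a|^2\big).$$
The usual formula for the subdifferential of a supremum gives, for $z\in U$,

$$\partial\psi(z)=z+\delta(z)\operatorname{conv}N_U(z),\qquad\delta'(z;-w)=\min_{p\in N_U(z)}\langle p,w\rangle,\tag{6.2}$$

where $\delta'$ is the directional derivative. As in [8], a point $z\in U$ is called *critical* if $0\in\operatorname{conv}N_U(z)$. For such a point $z\in\partial\psi(z)$, which is equivalent to

$$\delta(z')^2\leqslant\delta(z)^2+|z'-z|^2\qquad(z'\in\mathbb{R}^n).\tag{6.3}$$

The next proof adapts the finite termination argument for the proximal point method [6].

LEMMA 4. *Let $x$ and $y$ lie in the same component of an admissible set $U$.*

(a) *They are joined by a path on which $\delta\geqslant\min(\delta(x),\delta(y))$.*

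(b) *If $\delta(x)<\delta(y)$, then $N_U(x)$ is one-sided.*

*Proof.* For $z\in U$ let $Pz$ be the maximizer of the strongly concave function $w\mapsto\frac12\delta(w)^2-|w-z|^2$. Then $Pz=(\mathrm{Id}+\partial\psi)^{-1}(2z)$. Hence $P$ is Lipschitz and fixes every critical point. By concavity, $\delta\geqslant\delta(z)$ on the segment $[z,Pz]$. Moreover,
$$\delta(Pz)^2\geqslant\delta(z)^2+2|Pz-z|^2,\qquad2(z-Pz)\in\delta(Pz)\operatorname{conv}N_U(Pz).$$
If $Pz$ is not critical, then (6.1) gives $|Pz-z|\geqslant\kappa\delta(z)/2$, and so $\delta(Pz)^2\geqslant(1+\kappa^2/2)\,\delta(z)^2$.

Let $\xi:[0,1]\to U$ be a Lipschitz path from $x$ to $y$, and let $M>\max(\delta(x),\delta(y))$. By the preceding estimate there exists $k$ such that, for each $t$, the point $\zeta(t)=P^k\xi(t)$ is critical or satisfies $\delta(\zeta(t))\geqslant M$. Put
$$\phi(t)=\min\big(\delta(\zeta(t))^2,M^2\big).$$
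If $\phi(s)<\phi(t)$, then $\zeta(s)$ is critical, and (6.3) gives $\phi(t)-\phi(s)\leqslant|\zeta(t)-\zeta(s)|^2$. Since $\zeta$ is Lipschitz, $\phi$ has derivative zero everywhere. So $\phi$ is constant, and its value is at least $\max(\delta(x),\delta(y))^2$.

For (a), follow the polygonal line $x,Px,\dots,P^kx$, then the path $\zeta$, and then the polygonal line $P^ky,\dots,Py,y$. For (b), note that if $x$ is critical, then $\delta(x)^2=\phi(0)\geqslant\delta(y)^2$. □

LEMMA 5. *Let $\Omega$ be connected and admissible, and let $x,y\in\Omega$ satisfy $\delta_\Omega(x)<\delta_\Omega(y)$. Let $Q\subseteq N$ be a non-empty closed set with $\langle p,y-x\rangle<0$ for all $p\in Q$. Then $N_\Omega(x)\cup Q$ is one-sided.*

*Proof.* Let $r=\delta_\Omega(x)$ and $q(z)=\max_{p\in Q}\langle p,z-x\rangle$. For $\beta\geqslant r$ the set $U_\beta=\{z\in\Omega:q(z)<\beta\}$ is admissible, and $\delta_{U_\beta}=\min(\delta_\Omega,\beta-q)$ on it. In particular, $\delta_{U_\beta}(x)=r<\delta_{U_\beta}(y)$.

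For large $\beta$ the points $x$ and $y$ lie in one component of $U_\beta$. Whenever this is so, Lemma 4(a) joins them in the set $\{\delta_{U_\beta}\geqslant r\}$, which is contained in $U_{\beta'}$ for all $\beta'\geqslant\max(r,\beta-r/2)$. After finitely many steps we find that $x$ and $y$ lie in one component of $U_r$. Since $N_{U_r}(x)=N_\Omega(x)\cup Q$, Lemma 4(b) applies. □

For a unit vector $u$ and $c>0$ consider the open cone
$$V(u,c)=\{tw:\ t>0,\ |w-u|<c\}.$$

THEOREM 4. *Let $\Omega$ be connected and admissible, and let $c=\kappa^2/3$. For each $x\notin\Omega$ there exists a unit vector $u$ such that $x+V(u,c)$ does not meet $\Omega$.*

*Proof.* Write $\delta=\delta_\Omega$, and assume that all the cones $x+V(u,c)$ meet $\Omega$. We shall show that $x\in\Omega$.

Let $K_0=\{v:\langle p,v\rangle\geqslant0\ (p\in N)\}$, and let $N_1$ be the set of those $p\in N$ that are not orthogonal to $K_0$. There exists $e\in K_0$ with

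$$|e|\leqslant1/\kappa,\qquad\langle p,e\rangle\geqslant1\quad(p\in N_1).\tag{6.4}$$

Indeed, for each finite $Q\subseteq N_1$ the inequalities $\langle p,v\rangle\leqslant-1$ $(p\in Q)$, $\langle p,v\rangle\leqslant0$ $(p\in N)$ are consistent. By Proposition 1 and Theorem 1 they have a solution of norm at most $1/\kappa$. Now use compactness and change the sign.

There exist $t>0$ and $z\in\Omega$ such that the point $x'=x+te$ satisfies $|z-x'|\leqslant ct/\kappa$. If $e\neq0$, take $z\in\Omega\cap(x+V(e/|e|,c))$. If $e=0$, take any $z\in\Omega$ and a large $t$.

Using a finite $c$-net of the unit sphere, choose a finite set $Y\subseteq\Omega$ that meets every cone $x+V(u,2c)$. Fix $r>0$ smaller than all values of $\delta$ on $Y\cup\{z\}$. Put
$$g(y)=\max_{p\in N}\langle p,y-x'\rangle,$$
and let $y$ minimize $\max(g,0)+\frac\kappa2|\cdot-z|$ on the closed set $\{\delta\geqslant r\}$. Comparison with $z$ gives $|y-z|\leqslant2ct/\kappa^2$. Hence

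$$|y-x'|\leqslant3ct/\kappa^2=t.\tag{6.5}$$

We claim that $g(y)\leqslant0$. Otherwise the set $Q$ of those $p\in N$ at which the maximum $g(y)$ is attained is one-sided. Take $u$ as in (6.1) and $y^*\in Y\cap(x+V(-u,2c))$. Since $2c\leqslant\kappa$ and $e\in K_0$, we have
$$\langle p,y^*-x'\rangle\leqslant\langle p,y^*-x\rangle<0<\langle p,y-x'\rangle\qquad(p\in Q).$$
If $\delta(y)=r$, then Lemma 5, applied to $y$ and $y^*$, shows that $N_\Omega(y)\cup Q$ is one-sided. In that case we replace $u$ by a vector satisfying (6.1) for this larger set. In either case $\delta(y-su)\geqslant r$ for small $s>0$, by (6.2), while $g'(y;-u)\leqslant-\kappa$. This contradicts the minimality of $y$ and proves the claim.

Thus $x'-y\in K_0$. If $p\in N\setminus N_1$, then $p$ is orthogonal to both $e$ and $x'-y$, so $\langle p,y-x\rangle=0$. If $p\in N_1$, then (6.4) and (6.5) give $\langle p,y-x\rangle\geqslant t-|y-x'|\geqslant0$. Hence $y-x\in K_0$. By (6.2), $\delta$ does not decrease along the segment from $y$ to $x$, and so $x\in\Omega$. □

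We can now prove the main result.

THEOREM 5. *Let $A\subseteq\mathbb{R}^n$ be a connected Hoffman set. Then:*

(a) *$A$ is the closure of its relative interior, and the relative interior is connected.*

(b) *Unless $A$ is an affine subspace, its normals lie in the dual cones of a Gordan system $\mathcal K$ with $\gamma(\mathcal K)\leqslant H(A)$. Here the normals and the cones are taken in the affine hull of $A$.*

(c) *$A$ is the intersection of finitely many closed sets, each downward in some basis. Their number is bounded in terms of $n$ and $H(A)$ only.*

*Proof.* Parts (a) and (b) follow from Theorems 2 and 3 and Proposition 1.

For (c), note that an affine subspace is an intersection of at most $2n$ half-spaces. Note also that the orthogonal cylinder over a downward subset of a subspace is downward in an extended basis. So we may assume that $A\neq\mathbb{R}^n$ and $\Omega=\operatorname{int}A\neq\emptyset$. Then Theorem 4 applies with $N=N(A)$ and $\kappa=1/H(A)$.

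Let $u_1,\dots,u_m$ be a $c/4$-net of the unit sphere. Let $L_j$ be the cone generated by a basis whose vectors are at distance less than $c/4$ from $u_j$. The set $A_j=\operatorname{cl}(A-L_j)$ contains $A$ and is downward in this basis.

Let $x\notin A$, and take $u$ from Theorem 4. The open set $x+V(u,c)$ misses $\Omega$, and hence it misses $A$. So does some ball $B(x,\theta)$ with $\theta>0$. Choose $j$ with $|u-u_j|\leqslant c/4$, so that $L_j\setminus\{0\}\subseteq V(u,c/2)$. For all $x''$ sufficiently close to $x$ we then have
$$x''+L_j\subseteq B(x,\theta)\cup(x+V(u,c)),$$
and therefore $x''\notin A-L_j$. Thus $x\notin A_j$, and $A=\bigcap_{j=1}^mA_j$. □

REMARK 2. By Theorem 8 of [12], a closed downward set is separated from each outside point by a function $x\mapsto\min_i(x_i+l_i)$. Hence a connected Hoffman set is separated from each outside point by such a min-type function, written in one of finitely many fixed bases.

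## 7. Convex, star-shaped and symmetric sets

We write $\sigma(p)=\sup_{a\in A}\langle p,a\rangle$, $\Omega=\operatorname{int}A$ and $\delta=\delta_\Omega$.

THEOREM 6. *For a closed convex set $A\neq\mathbb{R}^n$ with non-empty interior, the following statements are equivalent:*

1°. *$A$ is a Hoffman set.*

2°. *$N(A)$ lies in the dual cones of a Gordan system.*

3°. *$A=\bigcap_jA_j$, where $(K_j)$ is a Gordan system and each $A_j$ is closed and $K_j$-downward.*

*Moreover, $H(A)=h(N(A))$ for every norm.*

*Proof.* The implication 1° ⇒ 2° follows from Theorem 3 and Proposition 1, and 3° ⇒ 1° is Corollary 1.

2° ⇒ 3°. If $p\in N_\Omega(z)$, then a hyperplane supporting $A$ at $z+\delta(z)p$ also supports the inscribed ball centred at $z$. Hence $\sigma(p)=\langle p,z\rangle+\delta(z)$. Passing to the limit, we see that at each boundary point $A$ has a supporting hyperplane with normal in $N(A)$. Apply this to the boundary point on a segment from an interior point to an outside point. It follows that $A$ is the intersection of the half-spaces $\{x:\langle p,x\rangle\leqslant\sigma(p)\}$ with $p\in N(A)$. Let $A_j$ be the intersection of those with $p\in K_j^*$.

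Choosing the system as in Proposition 1, we get $H(A)\leqslant h(N(A))$ from Corollary 1. Theorem 3(b) gives the opposite inequality. □

THEOREM 7. *Let $A$ be a compact set that is star-shaped with respect to each point of some ball. Then $A$ is a Hoffman set if and only if $N(A)$ lies in the dual cones of a Gordan system.*

*Proof.* Necessity follows from Theorem 5. For sufficiency we use the Euclidean norm and put $\kappa=1/h(N(A))$. We may assume that the ball is $\rho B$ and that $A\subseteq RB$. Then

$$\lambda A+(\mu-\lambda)\rho B\subseteq\mu A\qquad(1\leqslant\lambda<\mu).\tag{7.1}$$

Let $S$ be finite, $y\in A\ominus S$ and $x+S\subseteq A+\varepsilon B$, where $\varepsilon>0$. The sets $U_\lambda=\bigcap_{s\in S}(\lambda\Omega-s)$ $(\lambda>1)$ are admissible for $N(A)$. Write $\delta_\lambda=\delta_{U_\lambda}$. By (7.1) these sets increase with $\lambda$ and exhaust $\mathbb{R}^n$. Also, $\delta_\lambda(y)\geqslant(\lambda-1)\rho$ and $x\in U_{\lambda+\varepsilon/\rho}$. Furthermore,

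$$\big(\lambda<\mu\leqslant\lambda+1,\ \ \delta_\mu(z)>2R(\mu-\lambda)\big)\ \Rightarrow\ z\in U_\lambda,\tag{7.2}$$

because multiplication by $\mu/\lambda$ moves each point $z+s\in\mu\Omega$ by at most $2R(\mu-\lambda)$.

Each $U_\lambda$ is connected. Indeed, two points $z,z'\in U_\lambda$ are joined by a segment in $U_\mu$ for large $\mu$. For all $\mu\geqslant\lambda$ the values of $\delta_\mu$ at these points are at least $\min(\delta_\lambda(z),\delta_\lambda(z'))$. So Lemma 4(a) and (7.2) allow us to decrease $\mu$ to $\lambda$ in finitely many equal steps, keeping $z$ and $z'$ in one component.

Let $z\in U_\mu$ and $0<r\leqslant\delta_\mu(y)$, and let $z'$ maximize $\min(\delta_\mu,r)-\frac\kappa2|\cdot-z|$ on $\mathbb{R}^n$. Then $z'\in U_\mu$ and $|z'-z|\leqslant2r/\kappa$. Moreover, $\delta_\mu(z')\geqslant r$. Otherwise Lemma 4(b), (6.1) and (6.2) would give a direction in which $\delta_\mu$ increases from $z'$ at rate at least $\kappa$.

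Now fix $\lambda>1$. Put $\tau=\varepsilon/(k\rho)$, where the integer $k$ is so large that $\tau\leqslant1$ and $r:=3R\tau\leqslant(\lambda-1)\rho$. By the preceding paragraph and (7.2), each point of $U_\mu$ with $\mu\geqslant\lambda+\tau$ is within $6R\tau/\kappa$ of a point of $U_{\mu-\tau}$. After $k$ such steps from $x$ we reach a point of $U_\lambda$ within $6R\varepsilon/(\rho\kappa)$ of $x$. Letting $\lambda\to1$, we obtain a point of $A\ominus S$ with the same bound. By Lemma 1(a), $H(A)\leqslant6R/(\rho\kappa)$. □

Opposite normals force the boundary to be flat.

LEMMA 6. *Let $A\neq\mathbb{R}^n$ be a connected Hoffman set with non-empty interior, and let $p,-p\in N(A)$. Then $p$ is isolated in $N(A)$ and $\sigma(p)<+\infty$. Moreover, $\delta(z)=\sigma(p)-\langle p,z\rangle$ whenever $p\in N_\Omega(z)$.*

*Proof.* If $q\in N(A)$ and $q\neq p$, then $\{q,-p\}$ is one-sided, so $|q-p|\geqslant2\kappa$ by (6.1). Thus $p$ is isolated, and hence it belongs to some $N_\Omega(z)$.

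For any such $z$ put $a=z+\delta(z)p\in A$. Suppose that $\langle p,y\rangle>\langle p,a\rangle$ for some $y\in\Omega$. Take $x\in[z,a)$ with $\delta(x)<\delta(y)$. Then $p\in N_\Omega(x)$, which contradicts Lemma 5 with $Q=\{-p\}$. Since $A=\operatorname{cl}\Omega$, it follows that $\sigma(p)=\langle p,a\rangle$. □

COROLLARY 2. *A closed, connected, centrally symmetric set is a Hoffman set if and only if it is a convex polyhedron.*

*Proof.* Polyhedra are Hoffman sets by Corollary 1. Conversely, passing to the affine hull, we may assume that $A\neq\mathbb{R}^n$ and $\Omega\neq\emptyset$. Since $N(A)=-N(A)$, Lemma 6 shows that $N(A)$ is finite. It also shows that $\Omega$ is contained in the open polyhedron
$$W=\{x:\langle p,x\rangle<\sigma(p)\ \ (p\in N(A))\}$$
and that $\delta=\delta_W$ on $\Omega$. Hence $\Omega$ is open and closed in $W$, and $A=\operatorname{cl}W$. □

REMARK 3. Let $A$ be the intersection of three discs of radius $R>1/\sqrt3$ centred at the vertices of an equilateral triangle of side 1. Then $N(A)$ consists of three equally spaced arcs, which are shorter than $\pi/3$ exactly when $R<1$. By Remark 1 and Theorem 6, this strictly convex body is a Hoffman set for $R<1$. By Lemma 6, it is not one for $R\geqslant1$, although it still has a representation as in Theorem 5(c). So part (c) alone is not sufficient.

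## 8. The constant 1 in the max-norm

Let $I=\{1,\dots,n\}$, and let $\|\cdot\|$ be the max-norm on $\mathbb{R}^I$. For $C=1$ the inequality (1.1) becomes the equality of [12, Theorem 4]. By a *slab* we mean a set $\{x:\alpha\leqslant\langle p,x\rangle\leqslant\beta\}$, where $p\neq0$ and $\alpha<\beta$ are finite.

THEOREM 8. *For a closed connected set $A\neq\mathbb{R}^I$ with non-empty interior, the following statements are equivalent:*

1°. *$H(A)=1$.*

2°. *There is a partition $I=I_0\cup I_1\cup\dots\cup I_k$, where $k\geqslant0$ and $I_0$ may be empty, such that*
$$A=A_0\times\Sigma_1\times\dots\times\Sigma_k.$$
*Here $\Sigma_l$ is a slab in $\mathbb{R}^{I_l}$, and $A_0\subseteq\mathbb{R}^{I_0}$ is a closed set that becomes downward after the signs of some coordinates are changed.*

*Proof.* 2° ⇒ 1°. Each factor has constant at most 1, by Corollary 1. In the max-norm, property (2.1) passes to products. Finally, $H(A)\geqslant1$ because $A\neq\mathbb{R}^I$.

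1° ⇒ 2°. Let $p,q\in N(A)$ and $q\neq-p$. Then $\{p,q\}$ is one-sided. By Theorem 3(b) there exists $u$ with $\|u\|_\infty\leqslant1$, $\langle p,u\rangle\geqslant\|p\|_1$ and $\langle q,u\rangle\geqslant\|q\|_1$. Hence $p_iq_i\geqslant0$ for all $i\in I$.

Let $\pm p^1,\dots,\pm p^k$ be the pairs of opposite normals. Let $I_l$ be the support of $p^l$, and let $I_0$ consist of the remaining indices. A normal different from $\pm p^l$ agrees in sign with both $p^l$ and $-p^l$, so it vanishes on $I_l$. Thus the sets $I_l$ are disjoint, and all the other normals are supported in $I_0$. After a change of signs we may assume that these other normals are non-negative.

By Lemma 6, $\Omega$ is contained in the product of $\mathbb{R}^{I_0}$ and open slabs
$$W=\{x:\ -\sigma(-p^l)<\langle p^l,x\rangle<\sigma(p^l)\ \ (l=1,\dots,k)\}.$$
Let $y\in\Omega$, $x\in W$ and $x_i\leqslant y_i$ $(i\in I_0)$. Choose $0<r<\delta(y)$ smaller than the Euclidean distance from the segment $[y,x]$ to each hyperplane bounding $W$. At a point $z$ of this segment with $0<\delta(z)<r$, the set $N_\Omega(z)$ contains no vector $\pm p^l$, by Lemma 6. So $\delta'(z;x-y)\geqslant0$ by (6.2). Hence $\delta$ cannot fall below $r$ along the segment, and $x\in\Omega$.

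It follows that $\Omega$ is the product of a downward subset of $\mathbb{R}^{I_0}$ and the open slabs. It remains to take closures. □

The theorem of [12] does not require the intersection to be non-empty. In that form it has an exact converse, for which connectedness is not needed.

PROPOSITION 3. *A non-empty closed set $A$ satisfies* (1.1) *with some constant $C$ for all collections of its translates, including those with empty intersection, if and only if it is downward in some basis. It does so with $C=1$ if and only if it becomes downward after the signs of some coordinates are changed.*

*Proof.* Sufficiency follows from [12, Theorem 4] and the equivalence of norms.

Conversely, for the translates $A-s$ $(s\in A+rB)$ the right-hand side of (1.1) is finite. So these translates have a common point, that is, $A+rB$ fits in $A$. Lemma 3 with $R=+\infty$ gives $u$ with $\|u\|\leqslant C$ and $A+t(u+B)\subseteq A$ for all $t\geqslant0$. Hence $A$ is downward in any basis contained in $-u+B$.

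If $C=1$, change signs so that $u\leqslant0$. Then $u+B$ contains every sufficiently small vector $v\leqslant0$, and so $A$ is downward. □
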